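# Certification of Stochastic Optimal Transport Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transportation error of Nietert and Goldfeld scores a possibly stochastic map by adding an optimality gap to a feasibility gap. Both terms involve Wasserstein distances, so evaluating the score seems to require solving high-dimensional transport problems. We ask whether one can nevertheless confirm that a black-box kernel has small error. For the quadratic cost, a log-concave source on $\mathbb R^d$, and a bounded target whose density has bounded variation and can be evaluated, we show that polynomially many queries suffice. No regularity of the kernel or of the optimal map is assumed. In the same model, testing the feasibility gap alone takes $\Omega(2^{d/2})$ queries, so the sum is exponentially easier to certify than one of its terms. The reason is that a map which looks optimal near most points is almost one-to-one. When the source lies on a subspace of codimension $m$, where optimal kernels generally split mass, we show that certification at accuracy $\varepsilon$ takes $\Theta(1/\varepsilon)^m$ queries, up to polynomial factors.

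## 1 Introduction

Optimal transport (OT) maps in high dimensions are usually fitted by methods that carry no guarantee for the particular output. Nietert and Goldfeld (2025) proposed a way to score such an output that also covers stochastic maps. For a Markov kernel $\kappa$, a source $\mu$ and a target $\nu$, their quadratic *transportation error* is

$$
\mathcal E_2(\kappa;\mu,\nu)=\underbrace{\Big[\big(\mathbb E|X-Y|^2\big)^{1/2}-\mathsf W_2(\mu,\nu)\Big]_+}_{\text{optimality gap}}+\underbrace{\mathsf W_2(\kappa_\sharp\mu,\nu)}_{\text{feasibility gap}},\qquad X\sim\mu,\quad Y\sim\kappa_X .
$$

They prove estimation rates under this functional and recommend it for evaluation. Their experiments compute it by solving discrete OT problems exactly. For continuous distributions, the corresponding plug-in computation needs about $\varepsilon^{-d}$ points to reach accuracy $\varepsilon$, roughly as many as learning the kernel afresh. This suggests a question:

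> *Given a kernel that we can run but not inspect, how many runs does it take to confirm that its transportation error is small?*

### 1.1 A Model for Certification and Contributions

Write $\mathbb R^d=\mathbb R^k\times\mathbb R^m$ with $k\ge1$, and $y=(y^\parallel,y^\perp)$. The source lives on $\mathbb R^k$, identified with $\mathbb R^k\times\{0\}$. Fix an accuracy $\varepsilon\in(0,1]$. One parameter $K\ge\max\{2,d,1/\varepsilon\}$ collects everything on which we allow polynomial dependence.

**Assumption 1 (Source).** The measure $\mu$ has an upper semicontinuous log-concave density $f$ on $\mathbb R^k$. It satisfies $\mathbb E|X|^4\le K^4$, and $f(u)\ge e^{-K}\sup f$ for $|u|\le1/K$.

**Assumption 2 (Target and kernel).** The measure $\nu$ and every $\kappa_x$, $x\in\mathbb R^k$, are supported on $\mathcal Y=\{|y^\parallel|\le K,\ |y^\perp|\le1\}$. Translating $\nu$ by any $h\in\mathbb R^k$ changes it by at most $K|h|$ in total variation.

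Every isotropic log-concave measure satisfies Assumption 1 with $K=O(k)$ (see Lovász and Vempala, 2007). Assumption 2 allows disconnected supports and discontinuous optimal maps. After centering, both assumptions hold with $K=O(d)$ for the population versions of the two experiments of Nietert and Goldfeld. Their Setting A has $m=1$ and their Setting B has $m=0$.

Under Assumption 2, the marginal $\nu^\parallel$ has a density $g$. Fix Borel versions of $g$ and of the conditional laws $\nu_z$ of $y^\perp$ given $y^\parallel=z$, with each $\nu_z$ supported on the unit ball. A *query* is one of the following:

- a draw from $\mu$, or an evaluation of $f$;
- a draw from $\kappa_x$ at a chosen $x$;
- an evaluation of $g(z)$, or a draw from $\nu_z$, at a chosen $z$.

For $m=0$, the only access to the target is through its density. A *$(\delta,\varepsilon)$-certifier* is a randomized algorithm that accepts if $\mathcal E_2\le\delta$ and rejects if $\mathcal E_2\ge\varepsilon$, in each case with probability at least $2/3$.

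Section 2 bounds both gaps by averages of local quantities. Section 3 turns this bound into a $(K^{-C},\varepsilon)$-certifier with $K^C$ queries when $m=0$. Section 4 shows that the complexity for general $m$ lies between $K^{-C}(C\varepsilon)^{-m}$ and $K^C(C/\varepsilon)^m$. The curse of dimensionality is thus confined to the directions in which mass can split. Section 5 shows that exponentially many queries are needed, already for $m=0$, if one tests feasibility alone, replaces the target density by samples, or drops log-concavity.

**Related work.** Sample-based estimation and testing of Wasserstein distances are exponentially expensive in the dimension (Do Ba et al., 2011; Niles-Weed and Rigollet, 2022). Balakrishnan (2026) shows the same for learning any map with a small feasibility gap. The Monge gap of Uscidda and Cuturi (2023) is evaluated through empirical OT, and benchmarks rely on instances with a planted solution (Korotin et al., 2021).

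The closest guarantees for a given map are of two kinds. The a posteriori bounds of Makkuva et al. (2020) and Fan et al. (2021) involve duality gaps that depend on unknown optimal values. The semi-dual criterion of Vacher and Vialard (2022) ranks convex potentials, but does not say whether the best one is good. We know of no earlier certificate for a black-box transport map whose cost is polynomial in $d$ and $1/\varepsilon$.

Several ingredients are borrowed. Our model follows the spot-checkers for sorting of Ergün et al. (2000). For a map that is *known* to be invertible, checking its output law by change of variables is standard (e.g., Huang et al., 2021), as is estimating total variation from likelihood ratios (Canonne and Rubinfeld, 2014). Theorem 1 adapts the Monge–Ampère calculation of Cordero-Erausquin (2002). We apply it to the measure-preserving factor in the polar factorization of Brenier (1991), and localize it with a Caccioppoli cutoff. Lemma 2 is an elementary variant of known bounds on map error by the Fenchel gap (Li and Nochetto, 2021; Ruan, 2026).

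### 1.2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the $L^2$ norm of a random vector, and $\mathbb S_+$ for the cone of symmetric positive semidefinite matrices. The vectors $Z,Z'$ are standard Gaussian and independent of everything else. The letter $C$ denotes absolute constants, and $a\lessapprox b$ means $a\le K^Cb$.

**Elementary bounds.** Let $\operatorname{gap}(X,Y)=\|X-Y\|_2-\mathsf W_2(\operatorname{law}X,\operatorname{law}Y)$. As in the stability lemmas of Nietert and Goldfeld, the triangle inequality gives

$$
\begin{aligned}
\mathcal E_2(\kappa;\mu,\nu)&\le\operatorname{gap}(X,Y)+2\mathsf W_2(\kappa_\sharp\mu,\nu),\\
\operatorname{gap}(X,Y)&\le\operatorname{gap}(X',Y')+2\|X-X'\|_2+2\|Y-Y'\|_2 .
\end{aligned}\tag{1}
$$

We also use $\mathrm{TV}(y+sZ,\,y'+sZ)\le|y-y'|/(2s)$, and $[1-ab]_+\le[1-a]_++[1-b]_+$ for $a,b\ge0$.

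## 2 A Local Bound on the Error Functional

A map $F$ can satisfy the Jacobian equation $g(F)\det DF=f$ almost everywhere and still miss half of the target, by covering the other half twice. Finding such a collision can take exponentially many queries. We rule out collisions without looking for them.

In this section, $\mu$ has density $f=e^{-V}$ on $\mathbb R^d$. The function $V:\mathbb R^d\to(-\infty,\infty]$ is lower semicontinuous and $\alpha$-strongly convex, with $\alpha>0$. Let $F\in L^2(\mu;\mathbb R^d)$ be $C^1$ on an open set $\mathcal U$, and suppose that $A=(DF+DF^\top)/2$ is positive definite there. Outside $\mathcal U$, the map is arbitrary. Let $q$ be the density of the absolutely continuous part of $F_\sharp\mu$. On $\mathcal U$, define

$$
\Delta=\log\frac{\det DF}{\det A},\qquad \mathsf N=\frac{q(F)\det DF}{f}.
$$

The local quantity $\Delta\ge0$ vanishes when $DF$ is symmetric. The *multiplicity* $\mathsf N(x)$ is global. It is the ratio of all the mass arriving at $F(x)$ to the mass arriving from near $x$.

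**Theorem 1 (Multiplicity bound).** *Let $X,X^*\sim\mu$ be coupled so that $(X^*,F(X))$ is an optimal coupling. Then $\mathsf N\ge1$ holds $\mu$-a.e. on $\mathcal U$. For every Lipschitz $\zeta:\mathbb R^d\to[0,1]$ vanishing outside $\mathcal U$,*

$$
\mathbb E\Big[\zeta^2\Big(\log\mathsf N+\frac\alpha2|X^*-X|^2\Big)\Big]\le\mathbb E[\zeta^2\Delta]+2\,\mathbb E\big[\zeta\,|\nabla\zeta|\,|X^*-X|\big],
$$

*where all functions are evaluated at $X$.*

The proof is in Appendix A. The rearrangement $X\mapsto X^*$ preserves $\mu$, so it must expand $\mu$-volume wherever $F$ has collisions. Monotonicity of $F$ turns this expansion into positive divergence. Integration by parts shows that the total divergence is limited by the flux into the region where $\zeta<1$.

**Corollary 1 (Local certificate).** *Let $\Gamma=\mathbb E[\zeta^2\Delta]+\frac4\alpha\mathbb E|\nabla\zeta|^2$ and $\beta=\mathbb E[1-\zeta^2]$. For any probability measure $\nu$ with density $g$,*

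$$
\begin{aligned}
\mathrm{TV}(F_\sharp\mu,\nu)&\le\Gamma+\beta+\mathbb E\Big[\zeta^2\Big[1-\frac{g(F)\det DF}{f}\Big]_+\Big],\\
\operatorname{gap}(X,F(X))^2&\le\frac{4\Gamma}{\alpha}+4\sqrt{\beta\,\mathbb E|X|^4}.
\end{aligned}
$$

Each right-hand side is built from averages over a single source point. No transport problem appears.

**Remark 1 (Monotone maps).** If $\mathcal U=\mathbb R^d$, then Theorem 1 with $\zeta\equiv1$ gives $\mathcal E_2(F;\mu,F_\sharp\mu)^2\le\frac2\alpha\mathbb E\Delta$. The constant is sharp. For a rotation of the planar standard Gaussian by a small angle $\theta$, the two sides are $4(1-\cos\theta)$ and $-4\log\cos\theta$.

## 3 Certification for Full-Dimensional Sources

Let $m=0$. A black-box kernel has no derivatives, so we apply Corollary 1 to a smoothed version of it.

Fix $0<s\le1/K$ and put $\sigma=s^6$. Let $U$ have the $C^2$ density $\omega(u)\propto\prod_i[1-K^4u_i^2]_+^3$, so that $|U|\le1/K$, and let $\xi=-\nabla\log\omega$. Given $x$, draw $\tilde Y$ from $\kappa$ at the point $(1-\sigma)x+\sigma U$. Define

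$$
B(x)=\mathbb E\tilde Y,\qquad J(x)=DB(x)=\frac{1-\sigma}{\sigma}\,\mathbb E\big[\tilde Y\xi(U)^\top\big],\qquad F(x)=B(x)+\sigma x. \tag{2}
$$

Since $g$ may be discontinuous, we measure the Jacobian residual at a randomly shifted point:

$$
\ell(x,y,M)=\mathbb E\Big[1-\frac{g(y+sZ)\,|\det M|}{f(x)}\Big]_+ .
$$

Our score is $\mathsf S=\mathsf a+\sigma^{-9}\mathsf b+\mathsf c$, where

$$
\mathsf a=\mathbb E|Y-B(X)|,\qquad \mathsf b=\mathbb E\operatorname{dist}(J(X),\mathbb S_+),\qquad \mathsf c=\mathbb E\,\ell(X,F(X),DF(X)).
$$

**Proposition 1 (Two-sided comparison).** *Under Assumptions 1 and 2 with $m=0$,*

$$
\mathcal E_2(\kappa;\mu,\nu)\lessapprox(\mathsf S+s)^{1/4}\qquad\text{and}\qquad \mathsf S\lessapprox s+\sigma^{-10}\,\mathcal E_2(\kappa;\mu,\nu)^{1/6}.
$$

The certifier takes $s=K^{-C_0}$ for a large constant $C_0$, and $n=\lceil\sigma^{-22}\rceil$. It proceeds as follows.

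1. For $i\le n$, draw $X_i\sim\mu$, $Y_i\sim\kappa_{X_i}$ and a standard Gaussian $Z_i$.
2. Estimate $B(X_i)$ and $J(X_i)$ by averages $\hat B_i$ and $\hat J_i$ over $n$ fresh draws in (2).
3. Let $\hat{\mathsf S}$ be the average over $i$ of
$$
|Y_i-\hat B_i|+\sigma^{-9}\operatorname{dist}(\hat J_i,\mathbb S_+)+\Big[1-\frac{g(\hat B_i+\sigma X_i+sZ_i)\,|\det(\hat J_i+\sigma I)|}{f(X_i)}\Big]_+ ,
$$
and accept if $\hat{\mathsf S}\le\sqrt s$.

**Theorem 2 (Polynomial certification).** *Under Assumptions 1 and 2 with $m=0$, this procedure is a $(K^{-C},\varepsilon)$-certifier with error probability at most $0.1$. It makes at most $K^C$ queries.*

The proofs are in Appendix B. The kernel queries are non-adaptive. Apart from averaging, the only computations are $n$ determinants and $n$ symmetric eigendecompositions.

## 4 Certification When Mass Must Split

Now let $m\ge1$, and let $T$ be the Brenier map from $\mu$ to $\nu^\parallel$. The optimal kernel sends $x$ to $\delta_{T(x)}\otimes\nu_{T(x)}$. Theorem 2 can certify the first component. It remains to check the conditional law of the second.

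A kernel with small error may oscillate rapidly instead of splitting mass, as in Figure 2 of Nietert and Goldfeld. We therefore compare local averages. Fix $0<t\le1/K$ and put $\tau=t^6$. For $x\in\mathbb R^k$, define two laws on the unit ball of $\mathbb R^m$:

- $P_x$ is the law of $\tilde Y^\perp$, where $\tilde Y\sim\kappa_{x+\tau Z}$;
- $Q_x$ is the law of a draw $R$ from $\nu_{Y^\parallel+tZ'}$, where $Y\sim\kappa_x$.

Each can be sampled with at most two queries. Set $\mathsf D^2=\mathbb E\,\mathsf W_2(P_X,Q_X)^2$.

**Proposition 2 (Fiberwise comparison).** *Under Assumptions 1 and 2:*

*(a) If $\mathbb E|Y^\parallel-T(X)|\le t^2$, then $\mathcal E_2(\kappa;\mu,\nu)\le2\mathsf D+K^C\sqrt t$.*

*(b) If $\mathcal E_2(\kappa;\mu,\nu)\le\tau^6$, then $\mathsf D^2\lessapprox t$.*

Estimating $\mathsf D$ requires only $m$-dimensional transport problems. Their cost is unavoidable.

**Theorem 3 (Query complexity).** *Under Assumptions 1 and 2, there is a $(K^{-C},\varepsilon)$-certifier that makes at most $K^C(C/\varepsilon)^m$ queries. Conversely, for $0<\delta<\varepsilon$, every $(\delta,\varepsilon)$-certifier needs at least $\delta^2K^{-C}(C\varepsilon)^{-m}$ queries in the worst case, even if it knows $\mu$ and $\nu$.*

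The proofs are in Appendix C. In particular, certification is polynomial for every fixed codimension.

## 5 Limits of Certification

We return to $m=0$ and show what Theorem 2 depends on. To *distinguish* two cases means to identify each with probability at least $2/3$.

**Theorem 4 (Exponential lower bounds).** *In parts (a) and (b), let $\mu$ be uniform on $[-\frac12,\frac12]^d$.*

*(a) Feasibility alone. Let $\nu$ be the translate of $\mu$ by $(1,\dots,1)$, and let $j\ge1$ be an integer. It takes at least $2^{d/2-1}$ evaluations of a deterministic map $F$ to distinguish*

$$
F_\sharp\mu=\nu\ \text{ and }\ \mathcal E_2(F;\mu,\nu)\le\frac{\sqrt d}{2j^2}\qquad\text{from}\qquad\mathsf W_2(F_\sharp\mu,\nu)\ge\frac{\sqrt d}{60j}.
$$

*(b) Target samples. Suppose that $\nu$ satisfies Assumption 2 with $K=20d$ but is available only through samples. It takes at least $2^{d/2-1}$ samples to distinguish $\mathcal E_2=0$ from $\mathcal E_2\ge\sqrt d/60$, even for the identity map on the cube.*

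*(c) General sources. Suppose that Assumption 1 is replaced by requiring $\mu$, like $\nu$, to satisfy Assumption 2 with $K=20d$. For large $d$, it takes more than $e^{d/300}$ queries to distinguish $\mathcal E_2=0$ from $\mathcal E_2\ge\sqrt{d/2}$.*

The proof is in Appendix D. Part (a) with $j=1$ gives the separation announced in the abstract. There is no conflict with Theorem 2, because a certifier is allowed to reject feasible maps that are not nearly optimal.

For large $j$, part (a) rules out efficient certifiers with $\varepsilon=\sqrt d/(60j)$ and $\delta=1800\varepsilon^2/\sqrt d$. A polynomial gap between $\delta$ and $\varepsilon$ is therefore necessary.

## 6 Discussion

Although $\mathcal E_2$ cannot be estimated efficiently to within a constant factor, its smallness can be confirmed efficiently for full-dimensional log-concave sources. This gives a reason to seek optimal maps even in generative modeling, where the transport cost is of no interest in itself. The output law of a nearly optimal black box can be checked against a density, while that of a general black box cannot be checked efficiently.

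Our exponents are large and unoptimized. Theorems 2 and 3 are complexity statements, and Corollary 1 is the better starting point when derivatives are available. We also rely on a normalized target density and on the quadratic cost. Whether $\mathcal E_p$ has a polynomial certifier for $p\neq2$ remains open.

## A Proofs for Section 2

We use three classical facts throughout the appendices.

- **(F1)** An optimal coupling of measures with finite second moments is concentrated on the subdifferential of a proper lower semicontinuous convex function (Villani, 2003, Theorem 2.12).
- **(F2)** Let $\psi$ be convex. At almost every $y$ in the interior of its domain, there is $H(y)\in\mathbb S_+$ with $\partial\psi(y+h)\subseteq\nabla\psi(y)+H(y)h+o(|h|)$. The distributional Hessian is an $\mathbb S_+$-valued measure whose absolutely continuous part has density $H$ (Alexandrov's theorem; Villani, 2009, Chapter 14).
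- **(F3)** If the gradient of a convex function $\varphi$ pushes a density $f$ to a density $g$, then $g(\nabla\varphi)\det H=f$ almost everywhere on $\{f>0\}$, where $H$ is the Hessian of $\varphi$ from (F2) (McCann, 1997, Theorem 4.4).

### A.1 Proof of Theorem 1

Let $\Omega$ be the interior of $\{V<\infty\}$. Put $\mathcal U_0=\mathcal U\cap\Omega$ and $\rho=F_\sharp\mu$. If $A'$ is the antisymmetric part of $DF$, then $A^{-1/2}A'A^{-1/2}$ is antisymmetric, with nonzero eigenvalues in pairs $\pm i\lambda_j$. Hence

$$
0\le\Delta=\sum_j\log(1+\lambda_j^2)\le\tfrac12\big|A^{-1/2}A'A^{-1/2}\big|^2. \tag{3}
$$

In particular, $F$ is a local diffeomorphism on $\mathcal U_0$, and null sets have null preimages there. The restriction of $\mu$ to a small ball in $\mathcal U_0$ pushes forward to a submeasure of $\rho$ with density $(f/\det DF)\circ F^{-1}$. This gives $\mathsf N\ge1$ almost everywhere on $\mathcal U_0$.

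**A pointwise inequality.** By (F1), there is a convex $\psi$ with $X^*\in\partial\psi(F(X))$ almost surely. The open set $F(\mathcal U_0)$ lies in the support of $\rho$, hence in the interior of the domain of $\psi$. So $S=\nabla\psi\circ F$ is defined almost everywhere on $\mathcal U_0$ and is locally bounded there. Moreover, $X^*=S(X)$ almost surely on $\{X\in\mathcal U_0\}$.

For a ball $B_r(y)$ we have $\rho(B_r(y))\le\mu(\partial\psi(B_r(y)))$. Divide by the volume of the ball and let $r\to0$. By (F2) and upper semicontinuity of $f$,

$$
q(y)\le f(\nabla\psi(y))\det H(y)\qquad\text{for almost every }y\in F(\mathcal U_0).
$$

Abbreviate $H=H(F(x))$. Then $f(S)\det H\det DF\ge\mathsf Nf>0$ almost everywhere on $\mathcal U_0$. Thus $S\in\overline\Omega$, and $HA$ has positive eigenvalues. Using $\lambda-1\ge\log\lambda$ and then strong convexity,

$$
\begin{aligned}
\operatorname{tr}(HA)-d&\ge\log\det(HA)\ge\log\mathsf N+V(S)-V(x)-\Delta\\
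&\ge\log\mathsf N+\langle\nabla V(x),S-x\rangle+\frac\alpha2|S-x|^2-\Delta.
\end{aligned}\tag{4}
$$

**Integration by parts.** Let $\chi\ge0$ be Lipschitz with compact support in $\mathcal U_0$. Let $\psi_j$ be mollifications of $\psi$ near $F(\operatorname{supp}\chi)$, and put $S_j=\nabla\psi_j\circ F$. Then

$$
\operatorname{div}S_j=\operatorname{tr}\big(D^2\psi_j(F)\,DF\big)=\operatorname{tr}\big(D^2\psi_j(F)\,A\big)\ge0.
$$

By (F2), almost everywhere on $\operatorname{supp}\chi$ we have $S_j\to S$ boundedly and $D^2\psi_j(F)\to H$. Integrating by parts and applying Fatou's lemma gives

$$
-\int\langle\nabla\chi,S-x\rangle\,dx\ge\int\chi\,\big(\operatorname{tr}(HA)-d\big)\,dx .
$$

Since $f$ is locally Lipschitz on $\Omega$, we may take $\chi=\theta f$, with $\theta\ge0$ Lipschitz and compactly supported in $\mathcal U_0$. After inserting (4), the terms containing $\nabla V$ cancel, leaving

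$$
\int\theta\Big(\log\mathsf N+\frac\alpha2|S-x|^2\Big)d\mu\le\int\theta\Delta\,d\mu-\int\langle\nabla\theta,S-x\rangle\,d\mu. \tag{5}
$$

**Removing the compact support.** Let $\varrho(x)=\operatorname{dist}(x,\Omega^c)$ and set

$$
\theta_j=[\zeta-1/j]_+^2\cdot\min\{1,[2-|x|/j]_+\}\cdot\min\{1,[j\varrho-1]_+\},
$$

omitting the last factor if $\Omega=\mathbb R^d$. These functions are admissible in (5) and increase to $\zeta^2$ on $\Omega$. Since $\varrho$ is concave and nonnegative on $\overline\Omega$, we have $-\langle\nabla\varrho(x),S-x\rangle\le\varrho(x)$. Therefore, almost everywhere on $\mathcal U_0$,

$$
-\langle\nabla\theta_j,S-x\rangle\le2\zeta|\nabla\zeta||S-x|+\frac{|S-x|}{j}+2\cdot\mathbf 1\{\varrho\le2/j\}.
$$

The $\mu$-integrals of the last two terms tend to zero. Monotone convergence in (5) completes the proof. ∎

### A.2 Proof of Corollary 1

By Theorem 1 and Young's inequality,

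$$
\mathbb E[\zeta^2\log\mathsf N]+\frac\alpha4\,\mathbb E[\zeta^2|X^*-X|^2]\le\Gamma .
$$

Put $r=g(F)\det DF/f$. The measure $F_\sharp(\zeta^2\mu)$ is absolutely continuous and dominated by $\rho$, so its density is at most $q$. Hence

$$
1-\mathrm{TV}(\rho,\nu)=\int\min\{q,g\}\ge\mathbb E\big[\zeta^2\min\{1,r/\mathsf N\}\big].
$$

For $\mathsf N\ge1$ we have $\min\{1,r/\mathsf N\}\ge1-[1-r]_+-\log\mathsf N$. This gives the first bound.

For the second, the triangle inequality gives $\operatorname{gap}(X,F(X))\le\|X^*-X\|_2$. By Cauchy–Schwarz, $\mathbb E[(1-\zeta^2)|X^*-X|^2]\le4\sqrt{\beta\,\mathbb E|X|^4}$. Adding $\mathbb E[\zeta^2|X^*-X|^2]\le4\Gamma/\alpha$ finishes the proof. ∎

## B Proofs for Section 3

### B.1 Stability lemmas

This subsection holds for every $m\ge0$.

**Lemma 1 (Source regularity).** *Let $0\le t\le1/2$ and $|u|\le1/K$. Then*

$$
(1-t)^kf((1-t)x+tu)\ge e^{-3Kt}f(x),
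$$

*and the law of $(1-t)X+tu$ is at most $e^{3Kt}\mu$. Moreover, $\mathrm{TV}(X,X+h)\le6K^2|h|$ for all $h\in\mathbb R^k$.*

*Proof.* We have $f((1-t)x+tu)\ge f(x)^{1-t}f(u)^t\ge e^{-Kt}f(x)$ and $(1-t)^k\ge e^{-2Kt}$. This is the first claim, and the second follows by changing variables. In particular, the law of $(1-t)X+tu$ is within $3Kt$ of $\mu$ in total variation.

For $0<|h|\le1/(2K)$, take $t=K|h|$. The choices $u=0$ and $u=(1-t)h/t$ show that $(1-t)X$ and $(1-t)(X+h)$ are within $6Kt$ of each other. For larger $h$ the claim is trivial. ∎

**Lemma 2 (Fenchel gap).** *Let $X,Y$ be any random vectors in $\mathbb R^k$ with $\mathrm{TV}(X,X+h)\le6K^2|h|$ for all $h$. Let $\varphi$ be a proper convex function that is almost surely differentiable at $X$. Suppose that $\|Y\|_2\le K$ and $\|\nabla\varphi(X)\|_2\le K$. If $G=\varphi(X)+\varphi^*(Y)-\langle X,Y\rangle$, then*

$$
\mathbb E|Y-\nabla\varphi(X)|\lessapprox(\mathbb EG)^{1/3}.
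$$

*Proof.* Fix a coordinate $i$ and numbers $t,M>0$. Put $X_\pm=X\pm te_i$ and $L=6K^2$. Except with probability $2Lt$, the function $\varphi$ is differentiable at both $X_\pm$. In that case,

$$
G\ge\varphi(X)-\varphi(X_\pm)\pm tY_i\ge\pm t\,\big(Y_i-\partial_i\varphi(X_\pm)\big).
$$

So both $Y_i$ and $\partial_i\varphi(X)$ lie in $[\partial_i\varphi(X_-)-G/t,\ \partial_i\varphi(X_+)+G/t]$.

Let $c$ denote clipping to $[-M,M]$, and let $w=c\circ\partial_i\varphi$, set to zero where undefined. Then

$$
\mathbb E|c(Y_i)-w(X)|\le\frac{2\,\mathbb EG}{t}+\mathbb E[w(X_+)-w(X_-)]+8MLt\le\frac{2\,\mathbb EG}{t}+12MLt .
$$

Undoing the clipping costs at most $2K^2/M$. For $\gamma>\mathbb EG$, take $t=\gamma^{2/3}$ and $M=\gamma^{-1/3}$. Sum over $i$ and let $\gamma\downarrow\mathbb EG$. ∎

Let $T=\nabla\varphi$ be the Brenier map from $\mu$ to $\nu^\parallel$. By taking the supremum of its tangent planes over the interior of $\operatorname{supp}\mu$, we may assume that $\varphi$ is convex and $K$-Lipschitz on all of $\mathbb R^k$.

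**Lemma 3 (Stability of the optimal plan).** *Let $X\sim\mu$ and $Y\sim\kappa_X$.*

*(a) If $\tilde X$ has a density, then $\mathbb E|T(\tilde X)-T(X)|\lessapprox(\mathbb E|\tilde X-X|)^{1/3}$.*

*(b) Suppose that $\mathcal E_2(\kappa;\mu,\nu)\le\delta\le1$. Then $(X,Y)$ can be coupled with a pair $(X_\circ,Y_\circ)$, where $X_\circ\sim\mu$ and $Y_\circ\sim\delta_{T(X_\circ)}\otimes\nu_{T(X_\circ)}$ given $X_\circ$, so that*

$$
\mathbb E|Y^\parallel-T(X)|+\mathbb E|X-X_\circ|+\mathbb E|Y-Y_\circ|\lessapprox\delta^{1/3}.
$$

*Proof.* (a) The Fenchel gap of $(X,T(\tilde X))$ equals $\varphi(X)-\varphi(\tilde X)-\langle T(\tilde X),X-\tilde X\rangle$. This is at most $2K|X-\tilde X|$. Apply Lemmas 1 and 2.

(b) Choose $Y_\circ\sim\nu$ with $\|Y-Y_\circ\|_2=\mathsf W_2(\kappa_\sharp\mu,\nu)\le\delta$. Then $\|X-Y_\circ\|_2\le\mathsf W_2(\mu,\nu)+\delta$. The perpendicular part of the cost does not depend on the coupling. Hence the Fenchel gap $G$ of $(X,Y_\circ^\parallel)$ satisfies

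$$
2\,\mathbb EG=\|X-Y_\circ\|_2^2-\mathsf W_2(\mu,\nu)^2\lessapprox\delta .
$$

Since $\nu^\parallel$ has a density, $\varphi^*$ is differentiable $\nu^\parallel$-almost everywhere and $\nabla\varphi^*$ inverts $T$. So $X_\circ=\nabla\varphi^*(Y_\circ^\parallel)$ gives the stated joint law. Apply Lemma 2 to $\varphi$ and $(X,Y_\circ^\parallel)$, and then to $\varphi^*$ and $(Y_\circ^\parallel,X)$. ∎

### B.2 Proof of Proposition 1

Now $m=0$. The density $\omega$ satisfies $\mathbb E|\xi(U)|^2\lessapprox1$ and $\int|D^2\omega|\lessapprox1$. Differentiating $\omega$ under the integral that defines $B$ gives the formula for $J$ in (2), together with

$$
|J|\lessapprox\sigma^{-1},\qquad\operatorname{Lip}(J)\lessapprox\sigma^{-2}.
$$

We also need a continuity property of $\ell$. If $\|M^{-1}\|_{\mathrm{op}}\le2/\sigma$, then

$$
|\ell(x,y,M)-\ell(x,y',M')|\le\frac{|y-y'|}{2s}+\frac{2d\,|M-M'|}{\sigma}. \tag{6}
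$$

The first term is the Gaussian total variation bound. For the second, we may assume that $\theta=2|M-M'|/\sigma$ is less than $1/d$. The ratio $|\det M'|/|\det M|$ then lies in $[(1-\theta)^d,(1+\theta)^d]$, so it and its reciprocal are at least $1-d\theta$. Now use $[1-ab]_+\le[1-a]_++[1-b]_+$.

**Small score implies small error.** Put $\eta=\mathsf S+s$. Since $\mathcal E_2\lessapprox1$ always, we may assume $\eta\le1$.

To gain strong convexity, let $\mu_1$ have density $f_1\propto e^{-\sigma|x|^2/2}f$. The normalizing constant is at least $1-\sigma K^2/2$. Hence $f_1\le(1+\sigma K^2)f\le2f$ and $\mathrm{TV}(\mu,\mu_1)\le\sigma K^2$.

Let $\phi=\operatorname{dist}(J,\mathbb S_+)$. We apply Corollary 1 to $\mu_1$ and $F$, with

$$
\alpha=\sigma,\qquad\mathcal U=\{\phi<\sigma/2\},\qquad\zeta=\min\{1,[2-4\phi/\sigma]_+\}.
$$

On $\mathcal U$ we have $A\succeq\frac\sigma2I$ and $|A'|\le\phi$, so (3) gives $\Delta\le2\phi^2/\sigma^2\le\phi/\sigma$. Both $1-\zeta^2$ and $\nabla\zeta$ vanish almost everywhere outside $\{\phi>\sigma/4\}$, a set of $\mu_1$-measure at most $8\mathsf b/\sigma$. Also $|\nabla\zeta|\lessapprox\sigma^{-3}$. Therefore

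$$
\beta\lessapprox\sigma^{-1}\mathsf b\le\eta,\qquad\Gamma\le\Gamma/\alpha\lessapprox\sigma^{-9}\mathsf b\le\eta .
$$

For $X_1\sim\mu_1$, the second bound of Corollary 1 gives $\operatorname{gap}(X_1,F(X_1))\lessapprox\eta^{1/4}$. Apply its first bound to each shifted density $g(\cdot+sz)$, and average over a standard Gaussian $z$. With Assumption 2, this gives

$$
\mathrm{TV}(F_\sharp\mu_1,\nu)\le\Gamma+\beta+2\mathsf c+\sigma K^2+Ks\sqrt d\lessapprox\eta .
$$

Couple $X$ and $X_1$ so that they differ with probability at most $\sigma K^2$. By the fourth moment bound and $|F(x)|\le K+|x|$,

$$
\|X-X_1\|_2+\|F(X)-F(X_1)\|_2\lessapprox\sigma^{1/4}\le\eta .
$$

Also $\|Y-F(X)\|_2\le\sqrt{2K\mathsf a}+\sigma K$. Hence $\|Y-F(X_1)\|_2\lessapprox\sqrt\eta$, and (1) gives $\operatorname{gap}(X,Y)\lessapprox\eta^{1/4}$.

Finally, take $Y'\sim\nu$ with $\mathbb P(Y'\ne F(X_1))\lessapprox\eta$. Since $|Y-Y'|\le2K$, we get $\mathsf W_2(\kappa_\sharp\mu,\nu)\le\|Y-Y'\|_2\lessapprox\sqrt\eta$. The first claim follows from (1).

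**Small error implies small score.** Let $\delta=\mathcal E_2(\kappa;\mu,\nu)$. Since $\mathsf S\lessapprox\sigma^{-10}$ always, we may assume $\delta\le1$. Let $B^\star,J^\star,F^\star$ be the objects in (2) for the map $T$. Since $B^\star$ is the gradient of a convex function, $J^\star\in\mathbb S_+$.

Put $\tilde X=(1-\sigma)X+\sigma U$. By Lemma 1, its law is at most $2\mu$. Lemma 3 then gives

$$
\mathbb E|\tilde Y-T(\tilde X)|^2\lessapprox\delta^{1/3},\qquad\mathbb E|T(\tilde X)-T(X)|\lessapprox\sigma^{1/3}=s^2 .
$$

By (2) and Cauchy–Schwarz, $\mathbb E|B-B^\star|\lessapprox\delta^{1/6}$ and $\mathbb E|J-J^\star|\lessapprox\sigma^{-1}\delta^{1/6}$. By Jensen's inequality, $\mathbb E|B^\star(X)-T(X)|\lessapprox s^2$. Together with (6), these bounds give

$$
\mathsf a\lessapprox s^2+\delta^{1/6},\qquad\mathsf b\lessapprox\sigma^{-1}\delta^{1/6},\qquad\mathsf c\le\mathsf c^\star+K^C\sigma^{-2}\delta^{1/6},
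$$

where $\mathsf c^\star=\mathbb E\,\ell(X,F^\star(X),DF^\star(X))$. It remains to show that $\mathsf c^\star\lessapprox s$.

Let $H$ now be the Alexandrov Hessian of $\varphi$. By (F2), $DF^\star(X)\succeq(1-\sigma)\,\mathbb E_UH(\tilde X)$. Define

$$
r=\frac{g(F^\star(X)+sZ)\det DF^\star(X)}{f(X)},\qquad\tilde r=e^{-3K\sigma}\,\frac{g(F^\star(X)+sZ)}{g(T(\tilde X))}.
$$

The function $\det^{1/d}$ is monotone and concave on $\mathbb S_+$. Combining this with (F3) at $\tilde X$ and with Lemma 1 yields $r^{1/d}\ge\mathbb E_U[\tilde r^{1/d}]$. Consequently,

$$
[1-r]_+\le d\,[1-r^{1/d}]_+\le d\,\mathbb E_U[1-\tilde r]_+ .
$$

Now recenter the Gaussian at $T(\tilde X)$, whose law is at most $2\nu$. This gives

$$
\frac{\mathsf c^\star}{d}\le3K\sigma+\frac{\mathbb E|F^\star(X)-T(\tilde X)|}{2s}+2\,\mathbb E\int[g(y)-g(y+sZ)]_+\,dy .
$$

The numerator of the middle term is $\lessapprox s^2$. The last term is at most $2Ks\sqrt d$ by Assumption 2. ∎

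### B.3 Proof of Theorem 2

Given $X_i$, the root mean square errors of $\hat B_i$ and $\hat J_i$ are $\lessapprox n^{-1/2}$ and $\lessapprox\sigma^{-1}n^{-1/2}$. When $X_i\in\mathcal U$, inequality (6) applies with $M=DF(X_i)$. The event $X_i\notin\mathcal U$ has probability at most $2\mathsf b/\sigma\le\mathsf S/2$, and the third term of each summand lies in $[0,1]$. Hence

$$
|\mathbb E\hat{\mathsf S}-\mathsf S|\le\mathsf S/2+K^C\sigma^{-10}n^{-1/2}.
$$

The summands of $\hat{\mathsf S}$ are independent, with second moments $\lessapprox\sigma^{-20}$. None of the hidden constants depends on $C_0$. Since $\sigma^{-10}n^{-1/2}\le s^6$, Chebyshev's inequality shows that, for large $C_0$,

$$
|\hat{\mathsf S}-\mathsf S|\le\mathsf S/2+s
$$

with probability at least $0.9$. We work on this event.

If $\mathcal E_2\le\sigma^{66}$, then Proposition 1 gives $\hat{\mathsf S}\lessapprox s$, and the procedure accepts for large $C_0$. Conversely, acceptance implies $\mathsf S\le4\sqrt s$. Then $\mathcal E_2\le K^Cs^{1/8}$, which is less than $1/K\le\varepsilon$ for large $C_0$. The procedure makes $O(n^2)$ queries. ∎

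## C Proofs for Section 4

### C.1 Proof of Proposition 2

Put $\tilde X=X+\tau Z$ and $\tilde Y\sim\kappa_{\tilde X}$. By Lemma 1, applied conditionally on $Z$, and by Lemma 3(a),

$$
\mathrm{TV}\big((X,\tilde X),(X-\tau Z,X)\big)\lessapprox\tau,\qquad\mathbb E|T(\tilde X)-T(X)|\lessapprox t^2. \tag{7}
$$

Next, write

$$
g(z)(\nu_z-\nu_{z+h})=\big(g(z)\nu_z-g(z+h)\nu_{z+h}\big)+\big(g(z+h)-g(z)\big)\nu_{z+h}.
$$

Integrating in $z$ and using Assumption 2 gives

$$
\int\mathrm{TV}(\nu_z,\nu_{z+h})\,g(z)\,dz\le2K|h|. \tag{8}
$$

**(a)** We pass from $\kappa_\sharp\mu$ to $\nu$ in three steps. All the laws involved are supported on $\mathcal Y$, so $\mathsf W_2\lessapprox\mathrm{TV}^{1/2}$ between them.

First, by (7), the law of $\tilde Y$ is within $K^C\tau$ of $\kappa_\sharp\mu$ in total variation. By (7) and the hypothesis, $\mathbb E|\tilde Y^\parallel-T(X)|\lessapprox t^2$. So the law of $(T(X),\tilde Y^\perp)$ is within $K^Ct$ of $\kappa_\sharp\mu$ in $\mathsf W_2$.

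Second, couple $P_X$ and $Q_X$ optimally given $X$. This shows that the law of $(T(X),\tilde Y^\perp)$ is within $\mathsf D$ of that of $(T(X),R)$ in $\mathsf W_2$.

Third, replace the conditional law $\nu_{Y^\parallel+tZ'}$ of $R$ by $\nu_{T(X)+tZ'}$, and then by $\nu_{T(X)}$. In total variation, the first replacement costs at most $\mathbb E|Y^\parallel-T(X)|/(2t)\le t$. The second costs $\lessapprox t$ by (8). The resulting law is $\nu$.

Thus $\mathsf W_2(\kappa_\sharp\mu,\nu)\le\mathsf D+K^C\sqrt t$. The coupling of $X$ with $(T(X),Y^\perp)$ is optimal between its marginals, so

$$
\operatorname{gap}(X,Y)\le2\|Y^\parallel-T(X)\|_2\lessapprox t.
$$

The claim follows from (1).

**(b)** On the unit ball, $\mathsf W_2^2\le2\mathsf W_1$. Apply Kantorovich–Rubinstein duality with a countable dense family of test functions. It then suffices to show that

$$
\mathbb Eh(X,\tilde Y^\perp)-\mathbb Eh(X,R)\lessapprox t
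$$

for all Borel $h$ with $|h|\le1$ that are 1-Lipschitz in the second argument.

Let $h_\tau(x,v)=\mathbb Eh(x-\tau Z,v)$, which is $\tau^{-1}$-Lipschitz in $x$. Let $\tilde R\sim\nu_{T(\tilde X)}$, and write $\approx$ for equality up to $K^Ct$. Then

$$
\mathbb Eh(X,\tilde Y^\perp)\approx\mathbb Eh_\tau(X,Y^\perp)\approx\mathbb Eh_\tau(X_\circ,Y_\circ^\perp)\approx\mathbb Eh(X,\tilde R)\approx\mathbb Eh(X,R).
$$

The first and third steps use the total variation bound in (7). The second uses Lemma 3(b) with $\delta=\tau^6$.

For the last step, first replace $\nu_{T(\tilde X)}$ by $\nu_{T(\tilde X)+tZ'}$, using (7) and (8). Then recenter the Gaussian at $Y^\parallel$. This costs $\mathbb E|T(\tilde X)-Y^\parallel|/(2t)\lessapprox t$, by (7) and Lemma 3(b). ∎

### C.2 Proof of Theorem 3

**Upper bound.** By Theorem 2 we may assume $m\ge1$. Take $t=K^{-C_1}$ with $C_1$ large, and let $\kappa^\parallel_x$ be the law of $Y^\parallel$ given $X=x$. We run two tests and accept if both accept.

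The first test is the certifier of Theorem 2 for $(\kappa^\parallel,\mu,\nu^\parallel)$, with accuracy $t^7$ and with $t^{-7}$ in place of $K$.

The second test draws $n_1=\lceil C\varepsilon^{-4}\rceil$ points $X_i\sim\mu$. Put $\varepsilon_0=\varepsilon/100$, and partition the unit ball of $\mathbb R^m$ into $N\le(C/\varepsilon)^m$ cells of diameter at most $\varepsilon_0$. Form empirical measures $\hat P_i,\hat Q_i$ from $n_2=\lceil CN\varepsilon^{-4}\rceil$ draws of each of $P_{X_i},Q_{X_i}$. Accept if $\hat{\mathsf D}<\varepsilon/4$, where $\hat{\mathsf D}^2$ is the average of $\mathsf W_2(\hat P_i,\hat Q_i)^2$.

Matching mass within cells as far as possible gives

$$
\mathbb E\,\mathsf W_2(\hat P_i,P_{X_i})^2\le\varepsilon_0^2+2\sqrt{N/n_2}\le2\varepsilon_0^2,
$$

and likewise for $\hat Q_i$. Let $\bar{\mathsf D}^2$ be the average of $\mathsf W_2(P_{X_i},Q_{X_i})^2$. Then $\|\hat{\mathsf D}-\bar{\mathsf D}\|_2\le3\varepsilon_0$, and

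$$
\|\bar{\mathsf D}-\mathsf D\|_2^2\le\mathbb E|\bar{\mathsf D}^2-\mathsf D^2|\le2/\sqrt{n_1}\le\varepsilon_0^2.
$$

So $|\hat{\mathsf D}-\mathsf D|\le\varepsilon/5$ with probability at least $0.96$.

Suppose that $\mathcal E_2\le\delta=K^{-C_2}$, with $C_2$ large relative to $C_1$. Lemma 3(b) and (1) give $\mathcal E_2(\kappa^\parallel;\mu,\nu^\parallel)\lessapprox\delta^{1/6}$, which is within the tolerance of the first test. Proposition 2(b) gives $\mathsf D\le0.04\varepsilon$. Both tests accept with probability at least $0.86$.

Suppose instead that $\mathcal E_2\ge\varepsilon$. If $\mathcal E_2(\kappa^\parallel;\mu,\nu^\parallel)\ge t^7$, the first test rejects with probability at least $0.9$. Otherwise, Lemma 3(b) for $\kappa^\parallel$ gives $\mathbb E|Y^\parallel-T(X)|\le K^Ct^{7/3}\le t^2$. Proposition 2(a) then gives $\mathsf D\ge0.45\varepsilon$, and the second test rejects with probability at least $0.96$.

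**Lower bound.** We use the following consequence of the main theorem of Canonne et al. (2022). There are absolute constants $c_0,c_1,N_0,C>0$ with this property. For $N\ge N_0$ and $0<\eta\le c_1$, there is a known distribution $Q$ on $N$ points such that distinguishing $\mathrm{TV}(P,Q)\le\eta$ from $\mathrm{TV}(P,Q)\ge c_0$ takes at least $c_1\eta N/\log^CN$ samples from $P$.

The unit ball of $\mathbb R^m$ contains $N=\lceil(\sqrt{c_0}/\varepsilon)^m\rceil$ points at mutual distance at least $\varepsilon/\sqrt{c_0}$. If $N<N_0$, the claimed bound is less than one, so assume $N\ge N_0$. Place $P$ and $Q$ on these points, and set

$$
\mu=\operatorname{Unif}\big([-\tfrac12,\tfrac12]^k\big),\qquad\nu=\mu\otimes Q,\qquad\kappa_x=\delta_x\otimes P .
$$

Both assumptions hold, and $\mathsf W_2(P,Q)\le\mathcal E_2(\kappa;\mu,\nu)\le2\mathsf W_2(P,Q)$. Take $\eta=\min\{c_1,1/16\}\,\delta^2$. Then $\mathrm{TV}(P,Q)\le\eta$ implies $\mathcal E_2\le\delta$, while $\mathrm{TV}(P,Q)\ge c_0$ implies $\mathcal E_2\ge\varepsilon$. Each query can be simulated with at most one sample from $P$. Since $\log N\lessapprox1$, the bound follows. ∎

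## D Proof of Theorem 4

**(a)** Divide the cube into $j^d$ blocks of side $1/j$. Divide each block into $20^d$ cells of side $1/(20j)$, indexed in the same way by a set $I$. For $\pi:I\to I$, let $F_\pi$ translate cell $i$ of each block onto cell $\pi(i)$ of that block, and then add $(1,\dots,1)$. Outside the cube, set $F_\pi=0$.

If $\pi$ is a permutation, then $(F_\pi)_\sharp\mu=\nu$. The displacement within blocks has mean zero and norm at most $\sqrt d/j$. So

$$
\mathcal E_2\le\sqrt{d+d/j^2}-\sqrt d\le\frac{\sqrt d}{2j^2}.
$$

If $\pi$ takes at most $2^d$ values, the image of the cube lies in at most $(2j)^d$ cells of circumradius $\sqrt d/(40j)$. A ball of radius $a\sqrt d$ has volume at most $(a\sqrt{2\pi e})^d<(4.2a)^d$. The balls of radius $\sqrt d/(20j)$ about the centers of these cells therefore have total volume at most $0.42^d$. At least half of $\nu$ is thus at distance at least $\sqrt d/(40j)$ from the image. This gives $\mathsf W_2((F_\pi)_\sharp\mu,\nu)\ge\sqrt d/(60j)$.

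Compare a uniform permutation with $\pi=\pi_2\circ\pi_1$, where $\pi_1:I\to[2^d]$ is a uniform function and $\pi_2:[2^d]\to I$ is an independent uniform injection. A query reveals at most one value of $\pi$. Until two distinct queried indices collide under $\pi_1$, the new values are uniform without replacement in both cases. After $n$ adaptive queries, the transcripts are therefore within $n^2/2^{d+1}$ in total variation. Distinguishing the cases requires this to be at least $1/3$.

**(b)** Use the cells from (a) with $j=1$. Compare $\nu=\mu$ with the equal mixture of the uniform laws on $2^d$ independently and uniformly chosen cells. Translation by $h$ changes either target by at most $20\sqrt d\,|h|$ in total variation. The identity map has error zero in the first case. In the second case its error is at least $\sqrt d/60$, by the volume estimate in (a). Unless two samples come from the same mixture component, the samples are independent and uniform in both cases. The same collision bound applies.

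**(c)** Let $N=2\lceil e^{d/100}\rceil$ and $\mathcal C=[-\frac1{20},\frac1{20}]^d$. Draw $b_1,\dots,b_N$ independently and uniformly from $\{\pm1\}^d$. Set $p(i)=i$ in the first case and $p(i)=\lceil i/2\rceil$ in the second. Obtain $a_i$ from $b_{p(i)}$ by flipping each sign independently with probability $0.1$. Define

$$
\mu=\frac1N\sum_i\operatorname{Unif}(a_i+\mathcal C),\qquad\nu=\frac1N\sum_i\operatorname{Unif}(b_i+\mathcal C).
$$

Both measures satisfy Assumption 2 with $K=20d$. The $a_i$ are distinct with probability $1-o(1)$. Let $F(x)=x-a_i+b_{p(i)}$ on $a_i+\mathcal C$, and let $F=0$ elsewhere.

In the first case, Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, we have $\langle a_i,b_i\rangle\ge0.6d$ and $\langle a_i,b_l\rangle\le0.3d$ for all $i\ne l$. Consider the convex functions

$$
\varphi_i(x)=\langle b_i,x\rangle+\max_{u\in\mathcal C}\Big(\langle u,x-a_i\rangle-\tfrac12|u|^2\Big).
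$$

On $a_i+\mathcal C$ we have $\varphi_i\ge0.55d$ and $\nabla\varphi_i=F$, while $\varphi_l\le0.46d$ for $l\ne i$. So $F=\nabla\max_l\varphi_l$ holds $\mu$-almost everywhere. Since $F_\sharp\mu=\nu$, we get $\mathcal E_2=0$.

In the second case, with probability $1-o(1)$, we have $\langle b_i,b_l\rangle\le0.3d$ for all $i\neq l$. The target cubes are then at least $\sqrt d$ apart, and $F_\sharp\mu$ misses half of them. So $\mathcal E_2\ge\sqrt{d/2}$.

Finally, consider an algorithm making $n\le e^{d/300}$ queries. Draw the component indices of its source samples in advance. Except with probability $n^2/N=o(1)$, no two of them lie in the same pair $\{2l-1,2l\}$. Condition on such indices. The sampled pairs $(a_i,b_{p(i)})$ are then independent, with the same law in both cases.

Run the algorithm against oracles that answer as if the cubes of the pairs sampled so far were the only cubes present, each with weight $1/N$. This transcript has the same law in both cases. It agrees with the true transcript unless a query lands in a cube whose center has not yet been revealed. Given the simulated history, each unrevealed center takes any particular value with probability at most $0.9^d$. A query point lies in the cube of at most one vertex of $\{\pm1\}^d$. So the transcripts differ with probability at most $2Nn\cdot0.9^d=o(1)$, and the algorithm cannot distinguish the two cases. ∎
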